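# How Many Rebalancers? A Gini Law for Drivers and Vehicles in Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the staffing of a one-way car-share system in which hired drivers relocate vehicles and then return by riding with customers. Simulations have suggested that a Euclidean network needs one driver for every three or four vehicles. We ask what determines this ratio, and find that it is the inequality of trip lengths. For uniformly distributed arrival rates and an arbitrary decay of demand with distance, the ratio is within constant factors of $1-G$, where $G$ is the Gini coefficient of trip length. In homogeneous networks with heavy-tailed trips it is asymptotic to $(1-G)/4$. Surprisingly, when demand decays as distance to the power $-s$, the ratio vanishes in large networks exactly when $2\le s\le3$, and it is smallest at $s=5/2$. We also show that a second seat for drivers can reduce the staff by a power of the number of stations.

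## I. Introduction

In the mobility-on-demand system of Smith, Pavone, Schwager, Frazzoli and Rus [1], a driver who has delivered an empty vehicle gets back by joining a customer's trip. The minimum numbers of vehicles and drivers are given by two linear programs. On random Euclidean instances, the ratio of drivers to vehicles was found to lie between $1/4$ and $1/3$, and to fall to about $1/5$ when several drivers may join one trip. Zhang and Pavone [2] obtained similar figures from a queueing model and Manhattan data. Both findings are numerical, and we know of no theorem that explains them or says when they fail.

The contribution of this paper is twofold. First, we let demand in the random model of [1] decay with distance, and we identify the quantity that controls the ratio. The number of vehicles is governed by the mean length of one trip. We prove that the number of drivers is governed by the mean length of *the shorter of two independent trips*, with a sharp constant $1/4$ in the homogeneous heavy-tailed case. Second, we derive the phase diagram for power-law demand, both with one driver seat per trip and with two or more.

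The mechanism is as follows. Most long trips can run without a driver, because the imbalance they create can be repaired using short trips. The exception is a station whose total outflow is less than its inflow of long trips. If a fraction $\tau$ of trips is long, a fraction $\tau/2$ of stations is of this kind, and each falls short by $\tau/2$ on average. The main difficulty is to show that this local obstruction is essentially the only one, at all length scales simultaneously.

Earlier analytical work concerns the vehicles alone. Their rebalancing is an uncapacitated transportation problem [3], [4], studied for random imbalances in [5], [6] and for structured imbalances in [7]. For drivers, the same random demand sets both the imbalances and the capacities. Capacitated transport with prescribed data is studied in [8]. With one seat and unit lengths, our dual program is equivalent to the "agony" ranking problem of [9]. We borrow dyadic averaging from [5] and a formula for the Gini coefficient from [10]. The exponent $s=2$ is special for the same reason as in Kleinberg's model [11]: all length scales carry equal traffic.

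The remainder is organized as follows. Section II gives the model. Section III proves the lower bound and collects some tools. Section IV proves the upper bounds and the Gini law. Section V treats power laws, and Section VI concludes.

## II. Modeling the Network and Its Demand

**Stations:** There are $n$ stations at distinct points of a square or flat torus of side $L$, where $L\ge4$ is a power of two. The travel time $T_{ij}$ is the distance. Each unit cell contains between $m$ and $\kappa m$ stations, for an integer $m\ge4$. This covers grids. By a Chernoff bound, it also covers uniformly random stations with high probability once $n/L^2$ exceeds a large multiple of $\log n$. The network is *homogeneous* if every station sees the same multiset of distances.

**Demand:** Let $K\ge0$ be any nonincreasing function that is constant and positive on $[0,4]$. Put $K_{ij}=K(T_{ij})$ for $i\ne j$, $K_{ii}=0$, and $Z_i=\sum_jK_{ij}$. Customers travel from $i$ to $j$ at rate
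$$q_{ij}=a_iK_{ij},\qquad a_1,\dots,a_n\text{ independent and uniform on }[0,2].$$
Thus the arrival rate at $i$ is $a_iZ_i$, and the destination probabilities are $K_{ij}/Z_i$. Constant $K$ gives the demand simulated in [1], with the random destination probabilities replaced by their means.

**Vehicles and drivers:** Write $(\operatorname{div}q)_i=\sum_j(q_{ij}-q_{ji})$. If $f\ge1$ drivers may join a trip, the two programs of [1] are
$$A=\min\Big\{\sum T_{ij}\alpha_{ij}:\ \operatorname{div}\alpha=-\operatorname{div}q,\ \alpha\ge0\Big\},$$
$$B_f=\min\Big\{\sum T_{ij}\beta_{ij}:\ \operatorname{div}\beta=\operatorname{div}q,\ 0\le\beta\le fq\Big\}.$$
Let $U=\sum T_{ij}q_{ij}$. By [1, Secs. III–V], the numbers of vehicles and drivers needed for an equilibrium have thresholds
$$V=U+A,\qquad R_f=A+B_f.$$
The choice $\beta=q$ is feasible, and reversing a feasible $\beta$ gives a feasible $\alpha$. Hence
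$$A\le B_f\le U.\tag{1}$$

**Trip lengths:** Define
$$\tau_i(r)=\frac1{Z_i}\sum_{j:\,T_{ij}>r}K_{ij},\qquad M_p=\sum_iZ_i\int_0^\infty\tau_i(r)^p\,dr,\qquad G=1-\frac{M_2}{M_1}.$$
The integral is the mean length of the shortest of $p$ independent trips from $i$. By [10], the Gini coefficient of trip length at $i$ is $1-\int\tau_i^2/\int\tau_i$. So $G$ is the average of these coefficients, weighted by expected customer mileage.

The problem is to determine the ratio $\mathcal R_f=\mathbb ER_f/\mathbb EV$. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise, and $\asymp$ denotes equality up to constant factors.

## III. Lower Bound, Length Scales, and Averaging

### A. The local obstruction

**Proposition III.1 (Lower bound).** *For $f\ge1$,*
$$\mathbb EB_f\ge\frac14\sum_iZ_i\int_0^\infty\big(1-f(1-\tau_i(r))\big)_+^2\,dr.$$
*In particular, $\mathbb EB_1\ge M_2/4$.*

*Proof.* A feasible $\beta$ enters $i$ at rate at least $-(\operatorname{div}q)_i$. Trips of length at most $r$ supply at most $f\sum_{j:T_{ij}\le r}q_{ji}$ of this. Integrating the remainder over $r$ gives $B_f\ge\sum_iX_i$, where
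$$X_i=\int_0^\infty\Big(\sum_jq_{ji}-f\sum_{j:\,T_{ij}\le r}q_{ji}-a_iZ_i\Big)_+dr.\tag{2}$$
Apply Jensen's inequality conditionally on $a_i$, and use $\mathbb E(x-a_i)_+=x_+^2/4$ for $x\le2$. ∎

### B. Length scales

**Lemma III.2 (Counting stations).** *Fix a station $i$.*

1. *For $r\ge0$ and $h\ge1$, at most $Cmh(r+h)$ stations $j$ have $|T_{ij}-r|\le h$.*
2. *For $4\le\rho\le2L$, at least $cm\rho^2$ stations $j$ have $c\rho<T_{ij}\le\rho$.*

*Proof.* In the first claim, the relevant cells lie in an annulus of half-width $h+\sqrt2$. For the second, the region contains a square of side $\rho/4$ within distance $\rho/2$ of $i$. The cells meeting it hold at least $m\rho^2/16$ stations, all within distance $\rho$. For large $\rho$, subtract those within $c\rho$ using the first claim. For bounded $\rho$, use a cell two columns away from $i$. ∎

Only the values of $K$ at station distances matter. We may therefore write
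$$K(r)=\sum_{\rho\ge r}\nu_\rho,$$
with finitely many weights $\nu_\rho>0$ at points $\rho\in[4,2L]$. Let $N_i(\rho)$ count the other stations within distance $\rho$ of $i$, and let $N_*(\rho)=\min_iN_i(\rho)$. Both are of order $m\rho^2$. Rescale $K$ so that $\sum_\rho\nu_\rho N_*(\rho)=1$. Then $1\le Z_i\le C$, with $Z_i=1$ in a homogeneous network. Define
$$g(r)=m\sum_{\rho>r}\nu_\rho\rho^2.$$
Since $Z_i\tau_i(r)=\sum_\rho\nu_\rho\,\#\{j:r<T_{ij}\le\rho\}$, the lemma gives
$$\tau_i(r)\le Cg(r),\qquad g(r)\le C\tau_i(cr),\qquad M_p\asymp n\int_0^\infty g^p\ge cn.\tag{3}$$
The last relation uses $g\ge c$ on $[0,4)$, and its constants also depend on $p$.

### C. Averaging random imbalances

Given $\rho\in[4,2L]$, let $b$ be the power of two in $(\rho/8,\rho/4]$. Partition the region into *zones* of side $b$, and join zones that share a side by a *link*. Each zone holds between $N$ and $\kappa N$ stations, where $N=mb^2\asymp N_*(\rho)$. There are at most $2n/N$ links. Stations in equal or linked zones are within distance $\rho$.

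**Lemma III.3 (Dyadic averaging).** *Let the $\xi_i\in[-1,1]$ be independent and centered, and put $\xi(Q)=\sum_{i\in Q}\xi_i$ for each zone $Q$. For $2^d\le L/b$, let $\zeta_d(Q)$ be the average of these sums over the dyadic block of $2^d\times2^d$ zones containing $Q$. There is a signed flow $J$ on the links, with divergence $\xi(Q)-\zeta_d(Q)$, such that for every moment order $v\ge1$,*
$$\|J_e\|_v\le C_v\,d\sqrt N,\qquad \mathbb E\sum_Q|\zeta_d(Q)|\le \frac{Cn}{2^db}.$$

*Proof.* Hoeffding's inequality gives $\|\zeta_t(Q)\|_v\le C_v2^{-t}\sqrt N$, which implies the second bound.

A zero-sum function bounded by $z$ on an $h\times h$ grid is the divergence of a flow bounded by $2hz$: equalize along rows, then along columns. On each block of side $2^t$, the function $\zeta_{t-1}-\zeta_t$ sums to zero and takes at most four values. It is therefore the divergence of a flow whose entries have $v$-norm at most $C_v\sqrt N$. Sum over $1\le t\le d$. ∎

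## IV. The Optimal Number of Drivers

### A. The main estimate

Fix $\eta\in(0,1/4]$ and $\delta\in(0,1)$. Let $r_0$ be the least $r\ge1/\eta$ with $g(r)\le\delta$, and put $r_k=(1+\eta)^kr_0$ and $g_k=g(r_k)$.

*Layer* $k\ge0$ consists of the pairs with $r_k<T_{ij}\le r_{k+1}$. We discard layers with $g_k=0$, since they carry no trips. Let $K^k$ be the restriction of $K$ to layer $k$, and set
$$s_i^k=\sum_jK^k_{ij},\qquad w_k=mr_k^2\sum_{\rho>r_k}\nu_\rho\le g_k,\qquad \sigma_k=\frac{\max_iZ_i\tau_i(r_k)}{1-2\eta}.$$
Lemma III.2 and a geometric series give
$$s_i^k\le C\eta w_k,\qquad \sum_{k\ge l}w_k\le g_l/\eta.\tag{4}$$
Monotonicity of $g$ gives, for $v\ge1$,
$$\sum_kg_k^vr_k\le\frac2\eta\int g^v,\qquad r_0\le\frac1\eta+\delta^{-v}\int g^v.\tag{5}$$

**Proposition IV.1 (Cost of the long trips).** *Let $p$ be an integer with $3\le p<m$. There are $C$ and $\delta_0>0$, depending only on $\kappa,p,\eta$, such that for $\delta\le\delta_0$,*
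$$\mathbb EB_2\le Cn\Big(r_0+\int g^p\Big),\tag{6}$$
$$\mathbb EB_1\le\frac12\sum_{k,i}\sigma_kr_{k+1}s_i^k+Cn\Big(r_0+\delta^{1/5}\int g^2\Big).\tag{7}$$

*Proof.* Constants in this proof may depend on $\kappa,p,\eta$, but not on $\delta$. We treat both cases together. For $f=1$, put $\gamma=\delta^{2/5}$ and take $\delta_0$ small enough that $\sigma_k\le1$. For $f=2$, put $\gamma=0$ and replace every $\sigma_k$ by $0$.

*Step 1: Duality.* Let $[u]_{ij}$ denote $u$ truncated to $[-T_{ij},T_{ij}]$. Linear programming duality gives
$$B_f=\max_\phi\sum_{i,j}q_{ij}\big(\phi_i-\phi_j-f(\phi_i-\phi_j-T_{ij})_+\big).$$
The objective equals a gain minus a penalty:
$$\sum_{i,j}a_iK_{ij}[\phi_i-\phi_j]_{ij}\ -\ \sum_{i,j}K_{ij}\big(a_i+(f-1)a_j\big)(\phi_j-\phi_i-T_{ij})_+.$$

An unordered pair contributes at most $K_{ij}T_{ij}|a_i-a_j|$ to the gain, whatever $\phi$ is. Pairs with $T_{ij}\le r_0$ thus contribute at most $Cnr_0$. Since $\mathbb E|a_j-x|\le1$ for $x\in[0,2]$, we have
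$$\mathbb E\big[|a_i-a_j|\,\mathbf 1\{\min(a_i,a_j)\le\sigma_k\}\big]\le\sigma_k.$$
Hence the layer pairs with $\min(a_i,a_j)\le\sigma_k$ contribute, in expectation, at most the first term of (7). For $f=2$ there are almost surely no such pairs.

Let $\chi_i^k=\mathbf 1\{a_i>\sigma_k\}$, and define
$$y_i^k=\sum_jK_{ij}^k\chi_j^k[\phi_i-\phi_j]_{ij},\qquad \xi_i^k=(a_i-1-\sigma_k/2)\chi_i^k.$$
Antisymmetry gives $\sum_i\chi_i^ky_i^k=0$. The remaining gain is therefore $\Gamma=\sum_{k,i}\xi_i^ky_i^k$. For each $k$, the $\xi_i^k$ are independent, centered, and bounded by $1$.

The penalty is at least $\sum_{\rho\le r_0}\nu_\rho N_*(\rho)P_\rho$, where
$$P_\rho=\frac1{N_*(\rho)}\sum_{i,j:\,T_{ij}\le\rho}\big(a_i+(f-1)a_j\big)(\phi_j-\phi_i-\rho)_+.$$
These weights sum to at least $1-C\delta\ge1-\eta$. By averaging over $\rho$, it suffices to bound
$$\mathbb E\sup_\phi\big(\Gamma-(1-\eta)P_\rho\big)$$
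uniformly in these $\rho$. Fix one, with its zones and links. Write $i\sim j$ when $0<T_{ij}\le\rho$.

*Step 2: Regularity.* We claim that for $i\sim j$,
$$y_j^k-y_i^k\le s_i^k(\phi_j-\phi_i-\rho)_++Cw_k\rho.\tag{8}$$
In the sum defining $y_i^k$, first replace $[\phi_i-\phi_l]_{il}$ by $[\phi_j-\phi_l]_{jl}$. This adds at most $s_i^k((\phi_j-\phi_i)_++\rho)$.

Next replace $K^k_{il}$ by $K^k_{jl}$. As a function of distance, $K^k$ has jumps of total size at most $2w_k/(mr_k^2)$, all located in $[r_k,r_{k+1}]$. By Lemma III.2, a given jump lies between $T_{il}$ and $T_{jl}$ for at most $Cm\rho r_k$ stations $l$. For these stations the truncated factor is at most $3r_k$ in absolute value. This proves (8).

We also have $|y_i^k|\le Cw_kr_k$. With $\Delta_{ij}=(|\phi_i-\phi_j|-\rho)_+$, it follows that
$$|y_i^k-y_j^k|\le Cw_k\big(\rho+\min(\Delta_{ij},r_k)\big)\qquad(i\sim j).\tag{9}$$

*Step 3: Weak stations.* Call $i$ *weak* if $a_i<\gamma$. For weak $i$, let $\tilde y_i^k$ be the average of $y_j^k$ over $j\sim i$. For other $i$, let $\tilde y_i^k=y_i^k$.

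At a weak station, $\xi_i^k\in[-1,0]$, and $\xi_i^k=0$ unless $\sigma_k<a_i$. If $l$ is the first index with $\sigma_l<a_i$, then
$$\sum_{k:\,\sigma_k<a_i}s_i^k=Z_i\tau_i(r_l)\le(1-2\eta)a_i.$$
Averaging (8) and summing gives
$$\sum_{k,i}\xi_i^k(y_i^k-\tilde y_i^k)\le(1-2\eta)P_\rho+Cn\rho.$$
It remains to bound $\sum_{k,i}\xi_i^k\tilde y_i^k-\eta P_\rho$.

*Step 4: Passing to zones.* Let $Q(j)$ be the zone of $j$. Define
$$\bar a_Q=\frac1N\sum_{j\in Q}a_j,\qquad \omega_j=\frac{a_j}{N\bar a_{Q(j)}},\qquad \bar y_Q^k=\sum_{j\in Q}\omega_jy_j^k.$$
For a station $j$ and a link $e=QQ'$, put
$$\Delta_j=\sum_{l\in Q(j)}\omega_l\Delta_{jl},\qquad \Delta_e=\sum_{j\in Q,\ l\in Q'}\omega_j\omega_l\Delta_{jl}.$$
By concavity, (9) holds for $|y_j^k-\bar y^k_{Q(j)}|$ with $\Delta_j$, and for $|\bar y_Q^k-\bar y_{Q'}^k|$ with $\Delta_e$.

An unordered pair $i\sim j$ contributes to $N_*(\rho)P_\rho$ at least $\min(a_i,a_j)\Delta_{ij}\ge a_ia_j\Delta_{ij}/2$. When $f=2$ it contributes $(a_i+a_j)\Delta_{ij}$. Consequently,
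$$\eta P_\rho\ge c\sum_j\pi_j\Delta_j+cN\sum_e\pi_e\Delta_e,\tag{10}$$
where $\pi_e=\bar a_Q\bar a_{Q'}$, and $\pi_j$ equals $a_j\bar a_{Q(j)}$ for $f=1$ and $\bar a_{Q(j)}$ for $f=2$.

Let
$$Y_j=\sum_{i\sim j,\ i\text{ weak}}\frac1{N_i(\rho)},\qquad H_j=\mathbf 1\{a_j\ge\gamma\}+Y_j.$$
If $i\sim j$, their zones are joined by a path with a bounded number of links. The triangle inequality therefore gives
$$\sum_i|\tilde y_i^k-\bar y^k_{Q(i)}|\le\sum_jH_j|y_j^k-\bar y^k_{Q(j)}|+CN\sum_{e=QQ'}|\bar y_Q^k-\bar y_{Q'}^k|.\tag{11}$$

Apply Lemma III.3 to $\xi^k$ with depth
$$d_k=\min\big(\lceil p\log_2(1/g_k)\rceil,\ \log_2(L/b)\big).$$
Summation by parts yields
$$\sum_Q\xi^k(Q)\bar y_Q^k\le\sum_{e=QQ'}|J_e^k|\,|\bar y_Q^k-\bar y_{Q'}^k|+Cw_kr_k\sum_Q|\zeta^k_{d_k}(Q)|.\tag{12}$$
The last term has expectation at most $Cnw_kr_k(g_k^p+1/L)$. Since $r_k<2L$, its sum over $k$ is at most $Cn(1+\delta\int g^p)$ in expectation, by (4) and (5). This fits within both (6) and (7).

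*Step 5: Overflow.* Define the loads $u_j^k=Cw_kH_j$ and $u_e^k=Cw_k(1+|J_e^k|/N)$. By (9)–(12), what remains is at most $\sum_jF_j+N\sum_eF_e$. Here, for a station or link $x$,
$$F_x=\sum_ku_x^k\big(\rho+\min(\Delta_x,r_k)\big)-c\pi_x\Delta_x.$$
Put $u_x(t)=\sum_{k:r_k>t}u_x^k$. Writing $\min(\Delta_x,r_k)=\int_0^{\Delta_x}\mathbf 1\{t<r_k\}\,dt$ gives
$$F_x\le2r_0\sum_ku_x^k+\int_{r_0}^\infty\big(u_x(t)-c\pi_x\big)_+dt.\tag{13}$$
The right side does not depend on $\phi$.

We estimate it with two facts. First, $(u-z)_+\le u^{v+1}/z^v$ for $u\ge0$ and $z,v>0$. Second, an average of at least $h$ of the $a_i$ has a uniformly bounded negative moment of each fixed order less than $h$. Indeed, Jensen's inequality reduces this to exactly $h$ variables, whose average is below $t$ with probability $O(t^h)$.

*Links.* Let $W_k=\sum_{l\ge k}w_l$. By (4), $1+d_k\le CW_k^{-1/(p+1)}$, so
$$\sum_{k\ge l}w_k(1+d_k)\le C\int_0^{W_l}x^{-1/(p+1)}dx\le Cg_l^{p/(p+1)}.$$
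Thus $\mathbb E\sum_ku_e^k\le C$, and Minkowski's inequality gives $\|u_e(t)\|_v\le C_vg(t)^{p/(p+1)}$ for every $v$. Each zone has at least $p+1$ stations, and distinct zones are independent, so $\mathbb E\pi_e^{-p-1/2}\le C$. By Hölder's inequality,
$$\mathbb E\big(u_e(t)-c\pi_e\big)_+\le C\,\mathbb E\big[u_e(t)^{p+1}\pi_e^{-p}\big]\le Cg(t)^p.\tag{14}$$

*Stations.* Since $H_j\le C$, we have $\sum_ku_j^k\le C$ and $u_j(t)\le Cg(t)H_j$. For $f=2$, the expected integrand in (13) is at most $Cg(t)^{p+1}$. Together with (14), this proves (6).

For $f=1$, write $g=g(t)\le\delta$ and $\bar a'=\bar a_{Q(j)}-a_j/N$. The latter involves at least three stations, so $\mathbb E(\bar a')^{-2}\le C$. Split $c\pi_j$ equally between the two terms of $H_j$. The term $\mathbf 1\{a_j\ge\gamma\}$ contributes at most
$$\mathbb E(Cg-c\gamma\bar a')_+\le Cg^3/\gamma^2\le C\delta^{1/5}g^2.$$
For the other term, note that $(Y_j,\bar a')$ is independent of $a_j$, that $Y_j\le C$, and that $\mathbb EY_j\le C\gamma$. Integrating over $a_j$ and applying Cauchy–Schwarz gives
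$$\mathbb E(CgY_j-ca_j\bar a')_+\le Cg^2\,\mathbb E[Y_j^2/\bar a']\le C\sqrt\gamma\,g^2=C\delta^{1/5}g^2.$$
Finally, (14) is at most $C\delta g^2$ for $t\ge r_0$. This proves (7). ∎

### B. Staffing laws

With a second seat, the shortest of $p$ trips bounds the staff for every admissible $p$.

**Theorem IV.2 (Two or more seats).** *For $f\ge2$ and every integer $3\le p<m$, we have $\mathbb ER_f\le C_pM_p$. In particular, $\mathbb EA\le CM_3$.*

*Proof.* By (1), $R_f\le2B_2$. Take $\eta=1/4$ and $\delta=\delta_0$ in (6), and apply (5) and (3). ∎

**Theorem IV.3 (Gini law).** *For every network and every $K$ as in Section II,*
$$\tfrac14M_2\le\mathbb ER_1\le CM_2,\qquad \tfrac18(1-G)\le\mathcal R_1\le C(1-G).\tag{15}$$
*If the network is homogeneous, then for every $\varepsilon>0$,*
$$\mathbb ER_1\le\big(\tfrac14+\varepsilon\big)M_2+C_\varepsilon M_3.\tag{16}$$
*Along any sequence of homogeneous networks with $\kappa$ bounded and $M_3/M_2\to0$,*
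$$\frac{R_1/V}{1-G}\longrightarrow\frac14\quad\text{in probability.}\tag{17}$$

*Proof.* Take $p=3$, $\eta=1/4$ and $\delta=\delta_0$ in (7). Since $\sigma_k$ and $s_i^k$ are at most $Cg_k$, relations (5) and (3) give $\mathbb EB_1\le CM_2$. By (1), $R_1\le2B_1$ and $M_1\le\mathbb EV\le2M_1$. With Proposition III.1, this proves (15).

In a homogeneous network, drop the station index. Then
$$2\tau(r_k)s^k=\tau(r_k)^2-\tau(r_{k+1})^2+(s^k)^2.$$
We have $\sum_k(\tau(r_k)^2-\tau(r_{k+1})^2)r_k\le\int\tau^2$. By (4) and (5), also $\sum_k(s^k)^2r_k\le C\eta\int g^2$, with $C$ independent of $\eta$. The first term of (7) is therefore at most $(1/4+C\eta)M_2$. Choose $\eta$ small and then $\delta$ small. By (5) and (3), $nr_0\le C_\varepsilon M_3$. Adding $\mathbb EA\le CM_3$ proves (16).

For (17), Cauchy–Schwarz and (3) give
$$M_1^2\le CLnM_2\le CLM_2^2.\tag{18}$$
The hypothesis forces $L\to\infty$, since $M_3\ge cn$ and $M_2\le CnL$. Let $X=\sum_iX_i$, with $X_i$ as in (2) for $f=1$. Changing one $a_i$ changes $X$ and $U$ by at most $4\sum_jK_{ij}T_{ij}\le CM_1/n$. By the Efron–Stein inequality, both have variance at most $CM_1^2/n$, which is $o(M_2^2)$ by (18).

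Thus $R_1\ge X\ge(1/4-o(1))M_2$ with probability tending to one. Since $R_1\ge0$ and (16) bounds its mean, $R_1/M_2\to1/4$ in probability. Finally, $U/M_1\to1$ and $\mathbb EA=o(M_1)$, so $V/M_1\to1$ in probability. ∎

**Remark IV.4 (The smallest possible ratio).** By (15) and (18), every decay law has $\mathcal R_1\ge cL^{-1/2}$. This order is attained by $K=1$ on $[0,4]$ and $K=L^{-5/2}$ beyond, for which $M_2/M_1\asymp L^{-1/2}$. At bounded station density, the least possible ratio with one seat is therefore of order $n^{-1/4}$.

**Remark IV.5 (Milder fluctuations).** The upper bounds do not require arrival rates close to zero. If $a_i$ is uniform on $[1-\theta,1+\theta]$ with $0<\theta\le1$, the demand has the law of $\theta q+(1-\theta)K$. The second part is balanced and needs no drivers, so the staff is at most $\theta R_f$.

## V. Power-Law Demand

We now take the gravity law $K(r)\propto\max(r,4)^{-s}$ on the toroidal grid of spacing $1/2$, so that $n=4L^2$. Constants may depend on $s$ and $f$.

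**Theorem V.1 (Phase diagram).** *For fixed $s\ge0$ and $f$, the ratio $\mathcal R_f$ has the following order as $n\to\infty$.*

| Exponent | $f=1$ | $f\ge2$ |
|---|---|---|
| $s<2$ | $1$ | $1$ |
| $s=2$ | $1/\log n$ | $n^{-(1-1/f)/2+o(1)}$ |
| $2<s<5/2$ | $n^{-(s-2)/2}$ | $n^{-(3-s)/2}$ |
| $s=5/2$ | $n^{-1/4}\log n$ | $n^{-1/4}$ |
| $5/2<s<3$ | $n^{-(3-s)/2}$ | $n^{-(3-s)/2}$ |
| $s=3$ | $1/\log n$ | $1/\log n$ |
| $s>3$ | $1$ | $1$ |

*The sharp law (17) holds for $2\le s\le5/2$.*

*Proof.* Normalize $Z_i=1$. Summing over annuli gives, for $4\le r\le L/4$,
$$\tau(r)\asymp\begin{cases}1,&s<2,\\ \log(2L/r)/\log L,&s=2,\\ r^{2-s},&s>2.\end{cases}$$
The upper bounds hold up to the diameter. Hence $M_p/n$ has order $L$ for $s<2$, order $L/\log^pL$ for $s=2$, and order $\int_1^Lr^{p(2-s)}dr$ for $s>2$. Theorem IV.3 gives the column $f=1$ and the final assertion.

Now let $f\ge2$, and recall that $\mathbb EV\asymp M_1$.

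*Case $s<2$.* For small $c$ we have $1-\tau(cL)\le1/(2f)$. Proposition III.1 and (1) give $\mathbb ER_f\asymp nL$.

*Case $s>2$.* We show that $\mathbb ER_f\asymp n$. The lower bound follows from Proposition III.1, as $\tau=1$ on $[0,1/2)$. Choose an integer $p\ge3$ with $p(s-2)>1$, and a power of two $h$ with $4h^2>p$. Split
$$K=(K-K(4h))_++\min(K,K(4h)).$$
Feasible flows for the two parts can be added. The first part costs $O(n)$ by (1). For the second, use cells of side $h$ as unit cells. Theorem IV.2 then gives expected cost $O(n)$.

*Case $s=2$.* Here $1-\tau(L^\theta)\to\theta$ for $0<\theta<1$. Proposition III.1 gives $\mathbb ER_f\ge nL^{1/f-o(1)}$.

For the upper bound, fix $\theta\in(1/f,1)$ and $\varepsilon\in(0,\theta)$ with $(1-\varepsilon)/(\theta-\varepsilon)<f$. Put $\rho=L^\theta$ and
$$K^-=(K-K(L^\varepsilon))_+,\qquad K^+=\min(K,K(2\rho)),\qquad K^\circ=K-K^--K^+.$$
Their row sums tend to $\varepsilon$, $1-\theta$ and $\theta-\varepsilon$, respectively. Let $t$ be the row sum of $K^+$ divided by that of $K^\circ$. Then $1+t\le f-c$ for large $L$. Start from
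$$\beta_{ij}=a_i\big(K^-_{ij}+(1+t)K^\circ_{ij}\big).$$
With $\xi_i=a_i-1$, its defect is
$$z=\operatorname{div}q-\operatorname{div}\beta=(tK^\circ-K^+)\xi.$$

This matrix has entries $O(L^{-2\varepsilon})$ and bounded absolute row sums. In particular, $z$ is a combination of translates of $\xi$ with bounded total absolute coefficient. Apply Lemma III.3 at full depth to each translate. Since $\sum_iz_i=0$, we obtain a link flow $J$ with divergence $z(Q)$ and $\|J_e\|_v\le C_v\sqrt N\log L$, where $N\asymp L^{2\theta}$. By Hoeffding's inequality, and Markov's inequality with $v$ large, the bounds
$$|z_i|\le L^{-\varepsilon/2},\qquad |J_e|\le NL^{-\varepsilon/2},\qquad \bar a_Q\ge1/2$$
hold everywhere with probability $1-O(1/L)$.

On this event, add net flow $z_i\omega_j-z_j\omega_i$ from $i$ to $j$ within each zone, and $J_e\omega_i\omega_j$ across each link. This correction has divergence $z$, and its size on a pair is at most $C(a_i+a_j)L^{-\varepsilon/2}/N$.

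Each $\beta_{ij}$ can be raised or lowered by $ca_iK^\circ_{ij}$ within $[0,fq_{ij}]$. On the pairs concerned,
$$K^\circ_{ij}\ge K(\rho)-K(2\rho)\ge \frac c{N\log L}.$$
The correction therefore fits for large $L$. The resulting feasible flow uses only trips of length at most $2\rho$, so it costs $O(nL^\theta)$. On the exceptional event, use $\beta=q$ at cost $O(nL)$. Letting $\theta\downarrow1/f$ and using (1) gives $\mathbb ER_f=nL^{1/f+o(1)}$. ∎

The trip-length density in this model decays as $r^{1-s}$. Displacement exponents of about $1.59$ and $1.75$ have been reported for human travel [12], [13]. They correspond to $s=2.59$ and $s=2.75$, inside the window where the ratio vanishes. Those data are not car-share trips, so the comparison is only suggestive.

## VI. Conclusions

We have shown that, with uniformly distributed arrival rates, the driver-to-vehicle ratio is governed by one minus the Gini coefficient of trip length. The ratio in [1] stays of order one because nearly all trips there have comparable lengths. When many short trips coexist with rare long ones, the long trips determine the fleet while the short trips do most of the rebalancing. Extra seats, whose benefit was modest in [1], can then change the growth exponent of the staff.

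Our model has symmetric mean demand, so it does not cover commuting tides. We have also not identified the leading constant outside the regime of (17), which includes the case of constant $K$. These questions, and the effect of random arrival times on the law, remain open.
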